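# The Complexity of Interior-Point Methods with Many Right-Hand Sides per Newton System

Claude

*Autonomous unpublished manuscript*

**Abstract**

The self-regular search directions of Interior-Point Methods (IPMs) share one Newton matrix and differ only in the right-hand side. This paper asks how many iterations can be saved when $p$ right-hand sides are solved for at once. We work in exact real arithmetic, with methods that reach the constraint matrix only through such block solves and through matrix-vector products. First we give a randomized IPM for linear optimization problems with $n$ variables and a known bound on an optimal solution. It needs $O(1+\sqrt{n\log n/p})$ expected iterations per digit of accuracy. An iteration takes one factorization, two block solves and $O(np)$ further operations. Then we show that randomness is essential. If $p\le n^\beta$ for a fixed $\beta<1/6$, every deterministic method needs $\Omega(\sqrt n\log\frac n\epsilon)$ block solves in the worst case, even from a feasible central point and with arbitrary positive definite scalings. This holds for large $n$, $\lfloor n/2\rfloor$ constraints and $\exp(-n^{1/3})\le\epsilon\le1/n$. In this range, polynomially many deterministic directions per solve gain only a constant factor over one direction, while random directions gain a polynomial factor.

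**Keywords:** Linear Optimization, Infeasible Interior-Point Method, Self-Regular Proximity Function, Randomized Algorithm, Oracle Complexity.

## 1 Introduction

Since the work of Karmarkar [8], a central question about Interior-Point Methods (IPMs) has been how many iterations they need to solve a Linear Optimization (LO) problem. Short-step methods need $O(\sqrt n\log\frac n\epsilon)$ [12]. Peng, Roos and Terlaky [15] brought large-update methods within a logarithmic factor of this bound by means of Self-Regular (SR) proximity functions. Salahi, Terlaky and Zhang [17] carried that approach over to infeasible starting points and obtained $O(n^2\log\frac n\epsilon)$ iterations, later improved to $O(n^{3/2}\log n\log\frac n\epsilon)$ [16]. The randomized method of Lee and Sidford [10] replaces $\sqrt n$ by the square root of the rank, up to logarithms.

In [17], the kernel function, the target value and the infeasibility all enter the Newton system through its right-hand side. Once the matrix is factored, further right-hand sides are cheap. Practical codes use this fact to compute correctors [5, 11], but to our knowledge no bound below $\sqrt n$ has been proved for those schemes. At the other extreme, Jiang, Kyng and Zöcklein [7] recently showed that $O(\log\frac n\epsilon)$ iterations suffice if each one computes the entire $n\times n$ projection matrix. We study the range in between, where $p$ right-hand sides are handled together.

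We consider the pair

$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in R^{m\times n}$ has rank $m$. We prove two results in the black-box model of Section 2.

- Given a bound on an optimal solution, a randomized IPM needs $O(1+\sqrt{n\log n/p})$ expected iterations per digit (Theorem 6.1). Its output is always correct. For $m$ proportional to $n$ and $p$ any fixed positive power of $n$, this is polynomially below the iteration bounds of [10, 12]. The saving is in factorizations and sequential solves, not in the total number of right-hand sides.
- For $p\le n^\beta$ with fixed $\beta<1/6$, no deterministic method improves on the order of the short-step bound (Theorem 6.2). This holds for large $n$, $m=\lfloor n/2\rfloor$ and $\exp(-n^{1/3})\le\epsilon\le1/n$. It covers all kernels, neighborhoods and step sizes, and all ways of combining the computed directions.

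The closest earlier algorithm is that of [7]. From it we take the idea of recentering by randomized mirror descent in the variable $x-s$, a parametrization that [7] traces to Smale. That method samples coordinates of an explicitly computed matrix, whereas ours sees only $p$ random projections. The underlying regret estimate is standard [13], and the distance $\|v-e\|$ comes from target-following methods [6].

Earlier iteration lower bounds for IPMs, such as [1, 3, 18], concern methods that follow prescribed directions or stay near the central path. The oracle bounds of [2, 4] concern matrix-vector products. We use the resisting-oracle principle of Nemirovski and Yudin [14]. The main difficulty is to answer $p$ systems while giving away no more progress than one short step makes.

Section 2 sets up the model. Section 3 derives the properties of the proximity function that we need, and Section 4 presents the algorithm. Section 5 builds the resisting oracle. The two complexity theorems are proved in Section 6, and Section 7 concludes. Two probabilistic estimates are proved in the Appendix.

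## 2 Newton Systems with Many Right-Hand Sides

Products, quotients and roots of vectors are taken coordinatewise. The vector $e$ consists of ones, and $\|\cdot\|$ is the Euclidean norm. As in [17], an *$\epsilon$-solution* is a triple with $x,s\ge0$ and

$$\max\{x^Ts,\ \|Ax-b\|,\ \|A^Ty+s-c\|\}\le\epsilon .$$

We assume that a number $\zeta>0$ is known with $\|(x^*,s^*)\|_\infty\le\zeta$ for some optimal solution $(x^*,y^*,s^*)$.

For a symmetric positive definite matrix $H$, the system

$$A\Delta x=f,\qquad A^T\Delta y+\Delta s=g,\qquad H\Delta x+\Delta s=h\tag{1}$$

has a unique solution. Put $v=\sqrt{xs/\mu}$, and let $\Psi(v)=\frac12\|v-v^{-1}\|^2$ be the SR proximity function used in [17]. The direction of that paper is given by

$$H=\operatorname{diag}(s/x),\quad f=b-Ax,\quad g=c-A^Ty-s,\quad h=-\mu x^{-1}v\nabla\Psi(v).$$

Changing the kernel or the target changes only $h$.

**Definition 2.1** *A **call** specifies one symmetric positive definite $H$ and at most $p$ triples $(f,g,h)$, and returns the solutions of (1). Alternatively, it returns at most $p$ products of the form $Ax$ or $A^Ty$. A **black-box method** is given $m,n,b,c,\zeta,\epsilon$ and has access to $A$ only through calls. Its other computations are exact and unrestricted.*

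The right-hand sides of a call are chosen before any of its answers are seen. A corrector that depends on a predictor therefore takes a second call.

## 3 Properties of the Proximity Function

In this section and the next, the iterates are strictly feasible. Infeasible starts are treated in Section 6. For $0<\rho\le\sqrt n$, let $\mathcal N(\rho,\mu)$ be the set of strictly feasible triples with

$$\|v-e\|\le\rho,\qquad v\ge\tfrac34e .$$

On this set $\Psi(v)\le3\rho^2$ and $x^Ts\le4n\mu$.

Fix a point of $\mathcal N(\rho,\mu)$ and put $D=\operatorname{diag}(\sqrt{x/s})$. Scale primal vectors by $D^{-1}/\sqrt\mu$ and dual slacks by $D/\sqrt\mu$. The current pair becomes $(v,v)$. The two affine spaces become $v+L$ and $v+L^\perp$, where $L=\ker(AD)$. On their product the inner product is an affine function:

$$\xi^T\eta=v^T(\xi+\eta)-\|v\|^2\qquad(\xi\in v+L,\ \eta\in v+L^\perp).\tag{2}$$

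Let $P$ be the orthogonal projection onto $L$, and let $Q=I-P$. Solving (1) with $H=D^{-2}$ and right-hand side $(0,0,\sqrt\mu D^{-1}q)$ gives the scaled directions $Pq$ and $Qq$.

The first result bounds the SR proximity between the current scaling and the $\mu$-center.

**Proposition 3.1** *Write the scaled $\mu$-center as $(w^2,w^{-2})$ with $w>0$. Then $2\Psi(w)\le\frac43\rho^2$.*

**Proof:** By (2), $v^T(w^2+w^{-2})=\|v\|^2+n$. Subtracting $2e^Tv$ gives $\sum_iv_i(w_i-w_i^{-1})^2=\|v-e\|^2$. Now use $v\ge\frac34e$. □

A *trial pair* is a pair $\xi,\eta>0$ with $\xi\eta\ge e$. It need not be feasible. It defines the directions

$$d_x=P(\xi+\eta-2v),\qquad d_s=Q(\xi+\eta-2v)\tag{3}$$

and the residual $R=Q(\xi-v)-P(\eta-v)$. These satisfy

$$v+d_x=\xi-R,\qquad v+d_s=\eta+R.\tag{4}$$

We judge a trial pair by the number

$$Y=(v+d_x)^T(v+d_s)-n+\tfrac89\|R\|^2+4\rho^2\|R\|_\infty .\tag{5}$$

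**Lemma 3.2** *Every trial pair satisfies $Y\ge\frac83\rho^2\|R\|_\infty-\frac32\rho^2$.*

**Proof:** The vectors $v+d_x-w^2$ and $v+d_s-w^{-2}$ are orthogonal. By (4) and $\xi\eta\ge e$,

$$(v+d_x)^T(v+d_s)+n=(\xi-R)^Tw^{-2}+(\eta+R)^Tw^2\ge2n+R^T(w^2-w^{-2}).$$

With $t=|w-w^{-1}|$ we have $|w^2-w^{-2}|\le t^2+2t$. Hence

$$R^T(w^2-w^{-2})\ge-\|t\|^2\|R\|_\infty-2\|t\|\|R\|\ge-\|t\|^2\|R\|_\infty-\tfrac98\|t\|^2-\tfrac89\|R\|^2 .$$

The claim follows from $\|t\|^2=2\Psi(w)\le\frac43\rho^2$. □

**Lemma 3.3** *Suppose that $Y\le\rho^2/2$, and let $\theta=\rho/(32\sqrt n)$. Then the step of length $\frac14$ along (3) leads to a point of $\mathcal N(\rho,\mu/(1+\theta)^2)$.*

**Proof:** Lemma 3.2 gives $\|R\|_\infty\le\frac34$. The new scaled pair is

$$\tfrac34\left(v-\tfrac13R\right)+\tfrac14\xi,\qquad\tfrac34\left(v+\tfrac13R\right)+\tfrac14\eta ,$$

and it is positive. Let $v^+$ be the square root of its product. By the Cauchy–Schwarz inequality,

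$$v^+\ge\tfrac34\sqrt{v^2-R^2/9}+\tfrac14e\ge\tfrac34v+\tfrac14e-\tfrac19R^2\ge\tfrac34e .$$

By (2), $\|v^+\|^2=\frac34\|v\|^2+\frac14(v+d_x)^T(v+d_s)$. These two relations yield

$$\|v^+-e\|^2\le\tfrac34\|v-e\|^2+\tfrac14Y\le\tfrac78\rho^2 .$$

The update of $\mu$ multiplies $v^+$ by $1+\theta$. This preserves the lower bound, and

$$\|(1+\theta)v^+-e\|\le(1+\theta)\tfrac{15}{16}\rho+\theta\sqrt n\le\tfrac{15}{16}\rho+2\theta\sqrt n=\rho.\qquad\square$$

## 4 A Randomized Block IPM

It remains to find a trial pair with small $Y$. If $Pg$ and $Qg$ are known for a vector $g$, then for any trial pair

$$g^TR=(Qg)^T(\xi-v)-(Pg)^T(\eta-v)$$

can be computed in $O(n)$ operations. If $g$ is a fresh vector of random signs, then $(g^TR)g$ is an unbiased estimate of $R$. One call thus supplies many steps of a stochastic method.

For an integer $k\ge1$, set

$$\rho^2=\min\left\{n,\frac{k}{3200\ln 2n}\right\},\qquad\lambda=\frac1{100\rho^2},\qquad\Lambda(t)=\frac1\lambda\ln\sum_{i=1}^n2\cosh(\lambda t_i).\tag{6}$$

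**Algorithm RB-IPM**

> **Input:** $k\ge1$; $\mu>0$; a point $(x,y,s)\in\mathcal N(\rho,\mu)$; a threshold $\bar\mu>0$.
>
> **while** $\mu>\bar\mu$ **do**
>
> 1. Draw independent uniform vectors $g_1,\dots,g_k\in\{-1,1\}^n$. Compute all $Pg_j$ and $Qg_j$ in one call.
> 2. Set $t:=0$. For $j=1,\dots,k$:
>    - $z_j:=-4\rho^2\nabla\Lambda(t)$;
>    - $\xi_j:=\frac12\big(\sqrt{z_j^2+4e}+z_j\big)$ and $\eta_j:=\xi_j-z_j$;
>    - $t:=t+\big[(Qg_j)^T(\xi_j-v)-(Pg_j)^T(\eta_j-v)\big]g_j$.
> 3. Set $\xi:=\frac1k\sum_j\xi_j$ and $\eta:=\frac1k\sum_j\eta_j$. Compute (3) in a second call, and evaluate $Y$.
> 4. If $Y\le\rho^2/2$, take the step of length $\frac14$ and set $\mu:=\mu/(1+\theta)^2$.
>
> **end**

Since $\xi_j\eta_j=e$, the Cauchy–Schwarz inequality shows that $(\xi,\eta)$ is a trial pair. By Lemma 3.3, the iterates stay in the neighborhood whatever signs are drawn.

**Lemma 4.1** *In each iteration, conditionally on the past, the test in step 4 succeeds with probability at least $1/8$.*

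**Proof:** See Appendix. □

## 5 Preliminary Technical Results

We now prepare the lower bound. The notation of Sections 3 and 4 is not used here. The oracle will reveal a subspace $\mathcal U$ of the kernel of $A$ and a subspace $\mathcal V$ of its row space. It does so in such a way that the undecided part is again a centered problem, with slightly fewer variables and a slightly smaller gap.

### 5.1 Technical Results I: Reducing the Problem

**Definition 5.1** *Let $F\subseteq F_0$ be finite sets. A **reduction** of $R^{F_0}$ to $R^F$ with factor $\gamma>0$ consists of orthogonal subspaces $\mathcal U,\mathcal V\subseteq R^{F_0}$ and affine maps $\mathcal X,\mathcal S:R^F\to R^{F_0}$ such that, for all $x,s$,*

- *(R1) $\mathcal X(x)^T\mathcal S(s)=\gamma x^Ts$;*
- *(R2) $e^T(\mathcal X(x)-e/2)=\gamma e^T(x-e/2)$, and likewise for $\mathcal S$;*
- *(R3) $\mathcal X(x)-e\perp\mathcal V$ and $\mathcal S(s)-e\perp\mathcal U$.*

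*It is **complete** if $\dim\mathcal U+\dim\mathcal V+|F|=|F_0|$. Given $H$, a vector $h$ is **settled** if $h\in H\mathcal U+\mathcal V$.*

Conditions (R1) and (R2) imply

$$(\mathcal X(x)-e)^T(\mathcal S(s)-e)=\gamma(x-e)^T(s-e).\tag{7}$$

Let $X$ and $S$ be the linear parts of the two maps. Then $S^TX=\gamma I$, $S^T\mathcal U=0$ and $X^T\mathcal V=0$. In particular, $X$ is injective and its range meets $\mathcal U$ only in $0$.

**Lemma 5.2** *Consider a reduction of $R^n$ to $R^F$.*

*(i) If $(\mathcal U',\mathcal V',\mathcal X',\mathcal S')$ reduces $R^F$ to $R^{F'}$, then $(\mathcal U+X\mathcal U',\ \mathcal V+S\mathcal V',\ \mathcal X\circ\mathcal X',\ \mathcal S\circ\mathcal S')$ reduces $R^n$ to $R^{F'}$. The factors multiply.*

*(ii) The reduction can be made complete by enlarging $\mathcal U$ and $\mathcal V$, with $\dim\mathcal U$ growing by at most one.*

*(iii) Suppose that it is complete and that $H\succ0$. There are a symmetric matrix $\hat H\succ0$ and a linear map $h\mapsto\hat h\in R^F$ such that*

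$$\hat Hu'+v'=\hat h\quad\Longrightarrow\quad h\in H(\mathcal U+Xu')+\mathcal V+Sv' .$$

**Proof:** (i) The new subspaces are orthogonal by the relations for $X$ and $S$. Condition (R3) follows from (7), which gives $(\mathcal X(x)-e)^TSv'=\gamma(x-e)^Tv'$ and the symmetric identity. The other two conditions are immediate.

(ii) Add $\mathcal X(e)-e$ to $\mathcal U$, and replace $\mathcal V$ by the orthogonal complement of the sum of the new $\mathcal U$ and the range of $X$. This complement contains the old $\mathcal V$. By (7), condition (R3) still holds.

(iii) Let $\hat X$ be $X$ minus its $H$-orthogonal projection onto $\mathcal U$. Then $\hat X^TS=\gamma I$, and completeness gives $\mathcal V^\perp=\mathcal U\oplus\operatorname{range}\hat X$. Put $\hat H=\hat X^TH\hat X/\gamma$ and $\hat h=\hat X^Th/\gamma$. Choose $u_0\in\mathcal U$ with $h-Hu_0\perp\mathcal U$. The vector $h-H(u_0+\hat Xu')-Sv'$ is orthogonal to $\mathcal U$ and to the range of $\hat X$, so it lies in $\mathcal V$. □

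### 5.2 Technical Results II: Answering a Block

Fix $\beta\in(0,1/6)$, and let $n$ be sufficiently large in terms of $\beta$. Set

$$p=\lfloor n^\beta\rfloor,\qquad\ell=\ln n,\qquad\delta=\frac{5000}{\sqrt n},\qquad\tau=1-\delta,\qquad r_0=\frac{\sqrt n}{p\ell}.$$

A *move* starts from a complete reduction of $R^n$ to $R^F$ with $N=|F|\ge n/2$. It is given a matrix $H\succ0$, a subspace $\mathcal T\subseteq R^n$ of dimension at most $k$, and a forbidden set $Z\subseteq F$ with $|Z|\le n/100$. The move is *wide* if $k=p$ and *narrow* if $k=2$. We describe it as a random experiment. A suitable outcome is selected in Section 5.3.

**Step 1: balancing.** The diagonal entries of $(I+t\hat H)^{-1}$ pass continuously from $1$ to $0$ as $t$ grows. Choose $t>0$ such that the $\lceil N/2\rceil$-th largest of them is $\frac12$. Put

$$G=(I+t\hat H)^{-1},\qquad\mathcal W=\{G\hat h:h\in\mathcal T\}.$$

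Note that $0\prec G\prec I$. In a narrow move, fix an orthonormal basis $(w_j)$ of $\mathcal W$. Add to $Z$ the at most $2\sqrt n$ indices where some $w_j$ exceeds $n^{-1/4}$ in absolute value.

Outside $Z$ there are two disjoint sets of at least $n/5$ indices, one with $G_{ii}\le\frac12$ and one with $G_{ii}\ge\frac12$. Take $30k$ disjoint blocks of size $\lfloor n/(150k)\rfloor$ from each. We call these the *low* and the *high main blocks*. Split the rest of $F$, which has at least $n/10$ elements, into *minor blocks* whose sizes lie between $\lceil n/(p\ell^4)\rceil$ and twice that number.

**Step 2: pivots.** Independently in every block $B$, draw a uniform ordered pair $(i_B,j_B)$ of distinct indices. Remove all these *pivots* from $F$ to obtain $F'$. Put $t_B=\delta|B|/2+\tau$ and

$$x^\circ=\frac\tau2\mathbf 1_{F'}+\sum_Bt_Be_{i_B},\qquad\pi=\sum_B\frac{|B|}Ne_{i_B},$$

where the $e_i$ are the unit vectors. Define $s^\circ$ and $\pi'$ in the same way, with $j_B$ in place of $i_B$.

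The entries of $x^\circ$ in a block $B$ sum to $|B|/2$. Hence $\mathbb Ex^\circ=e/2$, and also $\mathbb E\pi=e/N$. Moreover,

$$t_B\le\delta|B|,\qquad\sum_Bt_B=O(\sqrt n),\qquad t_B=O(r_0/\ell^3)\ \text{ for minor }B.\tag{8}$$

In a wide move, now let $(w_j)$ be an orthonormal basis of $\mathcal W\cap\{x^\circ-e,\ s^\circ-e\}^\perp$.

**Step 3: pivot vectors.** For each $w_j$ we choose two unit vectors. The vector $\phi_j$ is supported on the pivots $i_B$ of the low main blocks, and $\psi_j$ on the pivots $j_B$ of the high main blocks. We require the following.

- We have $\alpha_j:=\phi_j^T(I-G)\phi_j\ge\frac14$ and $\psi_j^TG\psi_j\ge\frac14$.
- Each chosen vector is orthogonal to every $w_l$ and $Gw_l$, and to $e$, $(I-G)(x^\circ-e)$, $(I-G)\pi$, $G(s^\circ-e)$ and $G\pi'$.
- Any two chosen vectors are orthogonal with respect to each of $I$, $G$ and $G^2$.

Such vectors can be chosen one at a time. The relevant principal submatrix of $I-G$ or $G$ has order $30k$, eigenvalues in $[0,1]$ and trace at least $15k$. So at least $10k$ of its eigenvalues are at least $\frac14$. Each new vector must satisfy at most $2k+5+3(2k-1)<10k$ homogeneous linear conditions.

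**Step 4: the answer.** Draw an independent uniform sign $\sigma$. Put

$$\nu_j=\big[(\phi_j+\psi_j)^TG(I-G)(\phi_j+\psi_j)\big]^{-1/2}\ge\sqrt2,$$

$$u_j=w_j-\sigma\nu_jG(\phi_j+\psi_j),\qquad v_j=w_j+\sigma\nu_j(I-G)(\phi_j+\psi_j).$$

Let $\mathcal U'$ be spanned by the $u_j$, and $\mathcal V'$ by the $v_j$. The product $\phi_j^Tv_l$ equals $\sigma\nu_j\alpha_j$ if $j=l$, and zero otherwise. Therefore

$$\Pi=I-\sum_j\frac{\phi_jv_j^T}{\phi_j^Tv_j}=I-\sigma\Pi_1-\Pi_2$$

maps into $\mathcal V'^\perp$. Here

$$\Pi_1=\sum_j\frac{\phi_jw_j^T}{\nu_j\alpha_j},\qquad\Pi_2=\sum_j\frac{\phi_j(\phi_j+\psi_j)^T(I-G)}{\alpha_j}$$

do not depend on $\sigma$. They satisfy

$$\|\Pi_1\|\le3,\qquad\|\Pi_2\|\le6,\qquad\Pi_2(x^\circ-e)=\Pi_2\pi=0 .$$

Let $E:R^{F'}\to R^F$ pad a vector with zeros, and define

$$\mathcal X'(x)=e+\Pi\Big(x^\circ-e+\tau(I-\delta\pi e^T)E(x-e/2)\Big).\tag{9}$$

In particular,

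$$\mathcal X'(e/2)=x^\circ-\sigma\Pi_1(x^\circ-e).\tag{10}$$

Define $\mathcal S'$ in the same way from $s^\circ,\pi',\psi_j,u_j$. The two constructions correspond under $G\leftrightarrow I-G$ and $\sigma\leftrightarrow-\sigma$. We therefore prove the estimates for $\mathcal X'$ only.

The coordinate functions $\mathcal X'_{i_B}$ and $\mathcal S'_{j_B}$ are called the *rows born* in the move. The *radius* of an affine function $f$ with $f(e/2)>0$ is $f(e/2)/\|\nabla f\|\in(0,\infty]$. The function is nonnegative within this distance of $e/2$.

**Lemma 5.3** *Every outcome of a move is a reduction of $R^F$ to $R^{F'}$ with factor $\tau^2$. Compose it with the given reduction and complete the result as in Lemma 5.2. Then:*

*(i) A narrow move settles all of $\mathcal T$. A wide move settles a subspace of codimension at most two in $\mathcal T$.*

*(ii) The move removes $\Theta(p\ell^4)$ indices and increases $\dim\mathcal V$ by at least $2p$.*

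*(iii) Every row born in the move has radius at least $r_0$.*

**Proof:** Step 3 and the choice of $\nu_j$ give $u_j^Tv_l=0$ for all $j,l$. The vector $\mathcal X'(x)$ equals $\tau x$ on $F'$ and vanishes at all $j_B$. Likewise $\mathcal S'(s)$ equals $\tau s$ on $F'$ and vanishes at all $i_B$. This gives (R1). Condition (R2) follows from $e^T\Pi=e^T$, $e^Tx^\circ=N/2$ and $e^T\pi=1$. Condition (R3) holds by the choice of $\Pi$.

(i) We have $(I-G)u_j+Gv_j=w_j$, that is, $\hat H(tu_j)+v_j=G^{-1}w_j$. By Lemma 5.2(iii), $h$ is settled whenever $G\hat h$ lies in the span of the $w_j$.

(ii) There are $\Theta(p\ell^4)$ blocks, and $\dim\mathcal U$ grows by at most $p+1$. The claim follows from completeness.

(iii) For a minor block, the row has value at least $\delta|B|/2$ at $e/2$. Its gradient has norm at most $\delta|B|/\sqrt N$. So its radius is at least $\sqrt N/2$.

For a main block, the gradient has norm at most $\|\Pi\|(1+\delta\sqrt n)=O(1)$. In a wide move $\Pi_1(x^\circ-e)=0$, so the value at $e/2$ is $t_B=\Omega(\sqrt n/p)$.

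In a narrow move $t_B\ge8\sqrt n$. Split $x^\circ-e$ into three parts. The part $\frac\tau2\mathbf 1_{F'}-e$ has norm at most $\sqrt n$. By (8), the terms $t_Be_{i_B}$ of the minor blocks have total norm $o(\sqrt n)$. The sum of the terms of the main blocks has inner product $O(n^{1/4})$ with each $w_j$. Thus $\|\Pi_1(x^\circ-e)\|\le6\sqrt n$, and by (10) the value is at least $2\sqrt n$. □

### 5.3 Technical Results III: Keeping the Rows Nonnegative

After each later move, we compose every primal row with the new $\mathcal X'$ and every dual row with the new $\mathcal S'$. Rows are thus always functions on the current $R^F$. The next lemma says that their radii tend to grow.

**Lemma 5.4** *Consider at most $n$ rows with finite radii $r\ge r_0/3$. Suppose that the unit gradient $a$ of each satisfies $|a_i|\le1/(p\ell^3)$ for all $i\notin Z$. Then there is an event $\mathcal E$ of positive probability on which all these rows remain positive at $e/2$, and the new radius $r^+$ of each satisfies*

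$$\mathbb E\big[(r/r^+)^\ell\mid\mathcal E\big]\le\exp(-\ell\delta/2).$$

**Proof:** See Appendix. □

**Lemma 5.5** *Start from the identity reduction of $R^n$. Let the type of each move, together with $H$ and $\mathcal T$, be prescribed adaptively. As long as $|F|\ge n/2$, the forbidden sets and the outcomes can be chosen so that after every move*

$$\mathcal X(z)\ge0\quad\text{and}\quad\mathcal S(z)\ge0,\qquad\text{where } z=\left(\tfrac12-|F|^{-1/2}\right)e .$$

**Proof:** Retire a row as soon as its radius is at least $n$, and call the other rows live. The age of a row is the number of moves since its birth. We maintain

$$\sum_{\text{live rows}}\left(\frac{r_0\exp(\delta\cdot\text{age}/2)}{r}\right)^{\ell}\le n-|F| .\tag{11}$$

Suppose that (11) holds. Since $n^{1/\ell}<3$, every live row has $r\ge\frac13r_0\exp(\delta\cdot\text{age}/2)$. Its age is therefore below $2\ell/\delta$, and there are $O(p\sqrt n\,\ell^5)$ live rows.

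Let $Z$ consist of the indices at which the unit gradient of some live row exceeds $1/(p\ell^3)$ in absolute value. Each row contributes at most $p^2\ell^6$ indices. Since $\beta<1/6$,

$$|Z|=O(p^3\sqrt n\,\ell^{11})=o(n).$$

By Lemma 5.4, some outcome in $\mathcal E$ does not increase the contribution of the old rows to (11). Choose it. One row is born for each removed index, and it contributes at most $1$ by Lemma 5.3(iii). So (11) is preserved.

After $T$ moves put $z^T=z$, and define $z^{t-1}=\mathcal X'_t(z^t)$, where $\mathcal X'_t$ belongs to move $t$. (Superscripts are indices here.) By (R2), the entries of each $z^t$ sum to at most $n/2$. Suppose that $z^t,\dots,z^T$ are nonnegative. Then each of them lies within distance $n$ of $e/2$.

An entry of $z^{t-1}$ is zero, or a positive multiple of an entry of $z^t$, or the value of a row born in move $t$. If that row was retired after move $t'\ge t$, it is nonnegative at $z^{t'}$. If it is still live, it is nonnegative at $z$, because $\|z-e/2\|=1\le r_0/3$. By induction, $\mathcal X(z)=z^0\ge0$. The same argument applies to $\mathcal S$. □

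## 6 Complexity Analysis

We first bound the number of iterations from an infeasible start. Put

$$\omega=4n\max\{\zeta,\|c\|_\infty\},\qquad r_b=\omega Ae-b,\qquad r_c=\omega e-c,\qquad C_0=\max\{\omega^2,\|r_b\|,\|r_c\|\}.$$

**Theorem 6.1** *Let $p\ge3$, and suppose that $\|(x^*,s^*)\|_\infty\le\zeta$ for some optimal solution. There is a randomized black-box method that starts from $(\omega e,0,\omega e)$ and returns an $\epsilon$-solution after an expected number of*

$$O\left(\Big(1+\sqrt{\frac{n\ln 2n}{p}}\Big)\ln\Big(3+\frac{nC_0}\epsilon\Big)\right)$$

*iterations. It makes one initial call. Each iteration makes two calls with the same diagonal matrix $H$ and uses $O(np)$ arithmetic operations, square roots, exponentials and random bits.*

**Proof:** The initial call computes $Ae$. We use an artificial problem of the classical type [9, 12]:

$$\min\ c^Tx+\omega^2x_{n+1}\quad\text{s.t.}\quad Ax-x_{n+1}r_b=b,\quad r_c^Tx+x_{n+2}=\omega r_c^Te+\omega^2,$$

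with all variables nonnegative. Its dual constraints can be written as

$$A^Ty+s=c+s_{n+2}r_c,\qquad s_{n+1}=\omega^2+r_b^Ty .$$

The point $x=s=\omega e$, $y=0$, $x_{n+1}=s_{n+2}=1$, $x_{n+2}=s_{n+1}=\omega^2$ is its center for $\mu=\omega^2$. Run Algorithm RB-IPM from this point, in dimension $n+2$, with $k=p-2$ and

$$\bar\mu=\frac{\epsilon\omega^2}{8(n+2)C_0}.$$

In a Newton system of the artificial problem, $(\Delta x,\Delta y,\Delta s)$ solves (1) with $f=\Delta x_{n+1}r_b$ and $g=\Delta s_{n+2}r_c$. We add the two right-hand sides $(r_b,0,0)$ and $(0,r_c,0)$ to each call. For every direction, a nonsingular system of constant size then determines the artificial components. This gives the stated cost per iteration.

By Lemma 4.1, the expected number of iterations is at most eight times the number of updates of $\mu$. Each update divides $\mu$ by $(1+\theta)^2$, so (6) gives the stated bound.

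It remains to check the output. Extend the optimal solution by $x^*_{n+1}=s^*_{n+2}=0$ and

$$x^*_{n+2}=\omega^2+r_c^T(\omega e-x^*)\ge\omega^2,\qquad s^*_{n+1}=\omega^2+(\omega e-x^*)^T(c-s^*)\ge\omega^2/2 .$$

This is a feasible complementary pair for the artificial problem. Let $\Gamma\le4(n+2)\bar\mu$ be the final duality gap. By orthogonality,

$$\Gamma=\sum_{i=1}^{n+2}(x_is_i^*+s_ix_i^*)\ge\frac{\omega^2}2(x_{n+1}+s_{n+2}).$$

Thus $x^Ts\le\Gamma\le\epsilon$ and $x_{n+1},s_{n+2}\le\epsilon/C_0$. The two residuals are $x_{n+1}r_b$ and $s_{n+2}r_c$, so their norms are at most $\epsilon$. □

For dense $A$ and $p=m\ge3$, an iteration costs $O(m^2n)$ operations, as a classical iteration does. The number of iterations per digit is then $O(\sqrt{(n/m)\log n})$. Once $\rho$ reaches its upper limit in (6), $\mu$ falls by a constant factor at every update, as in [7].

For the lower bound, let $\mathcal C(m,n)$ be the class of problems with

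$$AA^T=I,\qquad b=Ae,\qquad c=e .$$

For these problems $(e,0,e)$ is feasible and central. Every optimal pair satisfies $e^T(x^*+s^*)=n$, so we take $\zeta=n$.

**Theorem 6.2** *For each $\beta\in(0,1/6)$ there is an $n_0$ with the following property. Let $n\ge n_0$, $1\le m<n$, $p\le n^\beta$ and $0<\epsilon\le1/n$. Every deterministic black-box method that finds an $\epsilon$-solution for all problems in $\mathcal C(m,n)$ makes, on one of them, at least*

$$\min\left\{10^{-6}\sqrt n\,\ln\frac n\epsilon,\ \left\lfloor\frac{\min\{m,n-m\}}{n^{1/6}}\right\rfloor\right\}\tag{12}$$

*calls.*

**Proof:** We may assume that $p=\lfloor n^\beta\rfloor$. Suppose that the method always stops after at most $T$ calls, where $T$ is less than (12).

We make at most $2T+2$ moves, chosen as in Lemma 5.5. Each removes $o(n^{1/6})$ indices. Hence

$$\dim\mathcal U+\dim\mathcal V=n-|F|\le\min\{m,n-m\}$$

throughout, and in particular $|F|\ge n/2$.

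*Answering the calls.* We maintain a subspace $\mathcal Y\subseteq R^m$ and a linear isometry $\iota:\mathcal Y\to\mathcal V$. At any time, $\iota$ extends to an isometry of $R^m$ onto a subspace that contains $\mathcal V$ and is orthogonal to $\mathcal U$. Taking this extension as $A^T$ gives a problem in $\mathcal C(m,n)$. All our answers will be correct for every such extension.

First settle $e$ for $H=I$ by a narrow move, and write $e=u+v$ with $u\in\mathcal U$ and $v\in\mathcal V$. Choose $b$ with $\|b\|=\|v\|$ and set $\iota(b)=v$. Then $Ae=b$.

Since $AA^T=I$, products with $A$ and $A^T$ are obtained from (1) with $H=I$ and right-hand sides $(0,x,0)$ and $(y,0,0)$. So it suffices to answer calls to (1).

Given such a call, extend $\iota$ so that all its vectors $f$ lie in $\mathcal Y$. A wide move followed by a narrow move settles all the vectors $h-g-H\iota(f)$. Write each of them as $Hu+v$ with $u\in\mathcal U$ and $v\in\mathcal V$. Extend $\iota$ so that its range contains these $v$, and return

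$$\Delta x=\iota(f)+u,\qquad\Delta y=-\iota^{-1}(v),\qquad\Delta s=g+v .$$

These vectors solve (1). There is always room to extend $\iota$. Indeed, a call adds at most $2p$ dimensions to $\mathcal Y$, every move adds at least $2p$ to $\mathcal V$, and $\dim\mathcal V\le m$.

*Testing the output.* The answers are consistent with a problem of the class, so the method stops with some $(x,y,s)$. A last narrow move, with $H=I$, gives

$$x-e=u+q,\qquad s-e=q'+v,\qquad u,q'\in\mathcal U,\quad q,v\in\mathcal V .$$

Now fix $A$. The output is an $\epsilon$-solution, so $x,s\ge0$ and $\|q\|,\|q'\|\le\epsilon$. Put $\Gamma=e^Tx+e^Ts-n$. Then

$$\epsilon\ge x^Ts=\Gamma+u^Tq'+q^Tv\ge\Gamma-\epsilon(\|x-e\|+\|s-e\|)\ge\Gamma-\epsilon(\Gamma+2n).$$

It follows that $\Gamma\le4n\epsilon$.

Let $\bar x=\mathcal X(z)$ and $\bar s=\mathcal S(z)$ be the nonnegative vectors of Lemma 5.5, and let $\gamma$ be the factor of the final reduction. By (R2),

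$$e^T\bar x=e^T\bar s=\frac n2-\gamma\sqrt{|F|}.$$

In particular, $\|\bar x-e\|\le n$ and $\|\bar s-e\|\le n$. By (R3),

$$0\le\bar s^Tx=e^T\bar s+e^Tx-n+(\bar s-e)^Tq,\qquad0\le\bar x^Ts=e^T\bar x+e^Ts-n+(\bar x-e)^Tq' .$$

Adding these gives $2\gamma\sqrt{|F|}\le\Gamma+2n\epsilon\le6n\epsilon$. Thus $\gamma\le5\sqrt n\,\epsilon$.

On the other hand, $\gamma\ge\tau^{2(2T+2)}\ge\exp(-3\delta(2T+2))$. Since $\epsilon\le1/n$ and $n$ is large,

$$3\delta(2T+2)\ge\ln\frac1{5\sqrt n\,\epsilon}\ge\frac15\ln\frac n\epsilon .$$

With $\delta=5000/\sqrt n$, this contradicts $T<10^{-6}\sqrt n\ln(n/\epsilon)$. □

The short-step method of [12] solves every problem in $\mathcal C(m,n)$ from $(e,0,e)$ with $O(\sqrt n\ln\frac n\epsilon)$ Newton systems. Combining this with the two theorems, we obtain the following.

**Corollary 6.3** *Fix $\beta\in(0,1/6)$. Let $n$ be large, $m=\lfloor n/2\rfloor$, $p=\lfloor n^\beta\rfloor$ and $\exp(-n^{1/3})\le\epsilon\le1/n$. On $\mathcal C(m,n)$, the optimal worst-case number of calls for deterministic black-box methods is*

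$$\Theta\left(\sqrt n\,\ln\frac n\epsilon\right).$$

*A randomized black-box method whose output is always correct needs only*

$$O\left(n^{(1-\beta)/2}\sqrt{\ln n}\,\ln\frac n\epsilon\right)$$

*calls in expectation.*

## 7 Conclusions

We have shown that the value of additional right-hand sides depends on how they are chosen. Random sign vectors enlarge the admissible update of $\mu$ by a factor of order $\sqrt{p/\log n}$, until the update becomes constant. In the range of Corollary 6.3, no deterministic black-box rule gains more than a constant factor. In particular, this applies to any deterministic search over $n^\beta$ self-regular directions per solve.

The results have several limits. The lower bound concerns real data and methods that do not inspect $A$ directly, and all systems in one call must share their matrix. We do not know whether the exponent $1/6$ is best possible, and we prove no lower bound for randomized methods. The constants have not been optimized, and no computational experiments are reported.

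## 8 Appendix

**Proof of Lemma 4.1.** Put $M=4\rho^2$. Let $R_j$ be the residual of $(\xi_j,\eta_j)$, so that $R=\frac1k\sum_jR_j$. Since $\xi_j\eta_j=e$ and $\xi_j-\eta_j=z_j$,

$$(\xi_j-R_j)^T(\eta_j+R_j)-n=R_j^Tz_j-\|R_j\|^2 .$$

By (2) and (4), the average of the left-hand sides is $(v+d_x)^T(v+d_s)-n$. Using $\|R\|^2\le\frac1k\sum_j\|R_j\|^2$, we obtain

$$kY\le\sum_jR_j^Tz_j+M\Big\|\sum_jR_j\Big\|_\infty-\frac19\sum_j\|R_j\|^2 .\tag{13}$$

Let $\hat R_j=(g_j^TR_j)g_j$ be the $j$-th increment of $t$. The vectors $z_j$ and $R_j$ depend only on $g_1,\dots,g_{j-1}$. Conditionally on these,

$$\mathbb E\hat R_j=R_j,\qquad\mathbb E\|\hat R_j\|_\infty^2=\|R_j\|^2,\qquad\mathbb E\|R_j-\hat R_j\|_\infty^2\le4\|R_j\|^2 .$$

We have $\Lambda(t)\ge\|t\|_\infty$. The second derivative of $\Lambda$ in a direction $q$ is $\lambda$ times the variance of a distribution on the numbers $\pm q_i$. Hence

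$$\Lambda(t+q)\le\Lambda(t)+\nabla\Lambda(t)^Tq+\frac\lambda2\|q\|_\infty^2 .\tag{14}$$

Sum (14) over the increments $\hat R_j$, multiply by $M$ and take expectations. This gives

$$\mathbb E\Big[\sum_jR_j^Tz_j+M\Big\|\sum_j\hat R_j\Big\|_\infty\Big]\le M\Lambda(0)+\frac{M\lambda}2\,\mathbb E\sum_j\|R_j\|^2 .$$

Next apply (14) to the partial sums of $R_j-\hat R_j$. The linear terms have mean zero, so

$$M\,\mathbb E\Big\|\sum_j(R_j-\hat R_j)\Big\|_\infty\le M\Lambda(0)+2M\lambda\,\mathbb E\sum_j\|R_j\|^2 .$$

Add the last two inequalities and insert the result in (13). Since $\frac52M\lambda=\frac1{10}<\frac19$,

$$\mathbb EY\le\frac{2M\Lambda(0)}k=\frac{800\rho^4\ln2n}k\le\frac{\rho^2}4 .$$

By Lemma 3.2, $Y+\frac32\rho^2\ge0$. Markov's inequality now gives $\Pr[Y>\rho^2/2]\le7/8$. □

**Proof of Lemma 5.4.** Consider a primal row, normalized as $r+a^T(x-e/2)$ with $\|a\|=1$. Let $C$ be the set of pivots in main blocks, and let $a_C$ be the restriction of $a$ to $C$. We have $|C|=120k$ and $C\cap Z=\emptyset$. Every index lies in $C$ with probability $O(k/n)$. Hence

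$$\|a_C\|=O\left(\frac{\sqrt k}{p\ell^3}\right),\qquad\mathbb E\|a_C\|^2=O(k/n).\tag{15}$$

*The value.* By (10), the value at $e/2$ becomes $r+\chi$, where

$$\chi=\sum_B\chi_B-\sigma a^T\Pi_1(x^\circ-e),\qquad\chi_B=\sum_{i\in B}a_i\left(x_i^\circ-\tfrac12\right).$$

The $\chi_B$ are independent with mean zero, and $|\chi_B|\le2t_B\|a_B\|_\infty$. Up to a constant,

$$\chi_B=(t_B-\tau/2)a_{i_B}-(\tau/2)a_{j_B}.$$

By (8), $\mathbb E\chi_B^2\le t_B^2\|a_B\|^2/|B|=O(\|a_B\|^2)$.

The last term of $\chi$ has mean zero because of $\sigma$. It vanishes in a wide move. In a narrow move it is at most $6\sqrt n\|a_C\|$ in absolute value, by the proof of Lemma 5.3. By (15), it is then $O(r_0/\ell^2)$ and has second moment $O(1)$. Altogether,

$$\mathbb E\chi=0,\qquad\mathbb E\chi^2=O(1).$$

The main blocks contribute at most $O(\sqrt n)/(p\ell^3)=O(r_0/\ell^2)$ to $|\chi|$. For the minor blocks, (8) gives $\sum_B(2t_B\|a_B\|_\infty)^2=O(r_0^2/\ell^6)$. By Hoeffding's inequality, their sum exceeds $r_0/\ell^2$ in absolute value with probability at most $2\exp(-\Omega(\ell^2))$.

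Let $\mathcal E$ be the event that this happens for none of the primal or dual rows. Then $\Pr[\mathcal E]\ge1-n^{-4}$. On $\mathcal E$ we have $|\chi|/r=O(\ell^{-2})$, so the rows remain positive at $e/2$.

*The gradient.* By (9), the new gradient is $\tau E^T(a+y)$, where

$$y=-\sigma\Pi_1^Ta-\Pi_2^Ta-\delta\big(a^T\pi-\sigma a^T\Pi_1\pi\big)e .$$

Here we used $\Pi_2\pi=0$. Thus the gradient has norm at most $\tau\sqrt{1+\kappa}$, with $\kappa=2a^Ty+\|y\|^2$.

Since $\delta\|e\|=O(1)$, we have $\|y\|=O(\|a_C\|+|a^T\pi|)$. The main blocks contribute at most $1/(p\ell^3)$ to $|a^T\pi|$. The entries of $\pi$ in minor blocks are $O(1/(p\ell^4))$ and sum to at most $1$, so they contribute $O(\ell^{-2})$. Also,

$$\mathbb E(a^T\pi)^2\le\mathbb E\sum_i\pi_ia_i^2=1/N .$$

With (15), this gives $\|y\|=O(\ell^{-2})$ for every outcome, and $\mathbb E\|y\|^2=O(p/n)$.

In $\mathbb Ea^Ty$, the terms containing $\sigma$ vanish. Moreover,

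$$\mathbb E\big[-\delta(a^T\pi)(a^Te)\big]=-\delta(a^Te)^2/N\le0 .$$

Finally, $|a^T\Pi_2a|\le6\|a_C\|\,\|((I-G)a)_C\|$. This has expectation $O(p/n)$, because $G$ was fixed before the pivots were drawn. Therefore

$$|\kappa|=O(\ell^{-2}),\qquad\mathbb E\kappa\le O(p/n),\qquad\mathbb E\kappa^2=O(p/n).$$

*The radius.* On $\mathcal E$ we have

$$\frac r{r^+}\le\frac{\tau\sqrt{1+\kappa}}{1+\chi/r}\le\tau\exp(W),\qquad W=\frac\kappa2-\frac\chi r+\frac{\chi^2}{r^2},$$

and $|\ell W|\le1$. By the Cauchy–Schwarz inequality, conditioning on $\mathcal E$ changes the means of $\chi$ and $\kappa$ by $O(n^{-2})$. So the conditional means of $W$ and $W^2$ are at most

$$O(p/n+r_0^{-2})=O(p^2\ell^2/n).$$

Using $\exp(t)\le1+t+t^2$ for $|t|\le1$, we conclude that

$$\mathbb E\big[(r/r^+)^\ell\mid\mathcal E\big]\le\exp(-\ell\delta)\big(1+O(p^2\ell^4/n)\big)\le\exp(-\ell\delta/2),$$

because $p^2\ell^4/n=o(\delta)$. The proof for dual rows is the same. □
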